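# On the Largest Basic Neighborhood of a Markov Random Field That Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov random field on $\mathbb Z^d$, $d\ge2$, with finite state space $A$ and a positive, translation invariant specification is observed once, on $N$ sites forming a region with negligible boundary. The critical radius for estimating its basic neighborhood is shown to be $\rho=(\log_{|A|}N)^{1/d}$. Up to radius $(1-\varepsilon)\rho$, a randomized estimator succeeds in sublinear time, provided that the conditional probabilities and the average influences of the neighbors are at least $N^{-o(1)}$. At radius $(1+\varepsilon)\rho$, no estimator can decide between two given neighborhoods that differ in one symmetric pair of sites. This holds even for stationary, finitely dependent fields with nearly uniform conditional probabilities, in which every neighbor has average influence at least a constant times $\log^{-3}N$. For comparison, the Optimal Likelihood Ratio estimator never reaches radius $\rho/4$.

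**Key Words:** Markov random field; basic neighborhood; model selection; minimax lower bound; sharp threshold; pseudo-likelihood

## 1. Introduction

The basic neighborhood of a Markov random field is the set of sites on which the conditional distribution at the origin depends. This paper asks how large it may be if it is to be identified from *one* realization observed at $N$ sites.

Several estimators are known to be consistent for a fixed field. Ji and Seymour [10] select from a finite list by penalizing Besag's pseudo-likelihood [2]. Peres and Shields [13] estimate the radius using blocks of side $O(\log\log N)$. Csiszár and Talata [5] search radii $o(\log^{1/(2d)}N)$, and Löcherbach and Orlandi [12] search radii up to $\log^{1/(2d)}N$ for variable neighborhoods. The Optimal Likelihood Ratio (OLR) estimator of Talata [16] runs in nearly linear time and searches radii of order $\log^{1/d}N$. It needs every pattern on a large cube to occur in the sample, and this confines it to radii below $\rho/4$, where $\rho=(\log_{|A|}N)^{1/d}$.

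A potential of range $r$ has about $|A|^{r^d}$ parameters, so $\rho$ is the radius at which the parameters begin to outnumber the observations. This count gives no lower bound for the neighborhood, because deciding whether an interaction is present is often much easier than estimating it. For example, conditional independence of two bits given a variable with $K$ values can be tested with $O(K^{6/7})$ samples [4]. Such tests use repeated patterns, and have been applied to lattice systems [9]. One might therefore expect the neighborhood, or at least its radius, to remain estimable well beyond $\rho$. The lower bounds of [3, 15] concern independent samples on general graphs, and those of [6] concern the parameters of Ising models, so they do not answer this question.

The main result is that for $d\ge2$ the threshold is exactly $\rho$. Beyond it we construct fields with different basic neighborhoods that cannot be told apart. The interaction that distinguishes them has constant strength and is present at order $N/\log^3N$ or more places in the sample. The fields are finitely dependent and have no phase transition, and a version with weaker interactions satisfies Dobrushin's uniqueness condition. Below $\rho$ we give an estimator that needs neither stationarity nor mixing, only mild lower bounds on the conditional probabilities and on the influences of the neighbors.

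In the construction, each long bond is accompanied by a chain of hidden variables. Each hidden variable is stored after a permutation that is selected by the pattern in a large window. The windows slide past the bond in a second lattice direction, which is where $d\ge2$ is used. Two copies of a hidden variable can be compared only if their windows agree. Such agreements may be abundant, but no connected group of them involves the whole chain. We show that these partial comparisons do not determine whether the bond is present.

Matching the probabilities of coincidences is an established method in distribution testing [4, 14, 17]. The new point is to match them for two chain models of which only one has a direct coupling. The radius $\rho$ is also the shotgun assembly threshold for i.i.d. uniform labels in $d\ge2$, found by Ding and Liu [7], and we bound repetitions by counting independent equalities as they do. The upper bound combines standard tools: Besag's coding technique [1], in the form used in [5], and online gradient descent [18]. Online methods were applied to structure learning from independent samples in [11].

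## 2. Markov Random Fields, Influence and the Main Results

Identify $A$ with the integers modulo $|A|\ge2$. Let $\|\cdot\|$ be the maximum norm, $e_1$ the first unit vector, and $\Delta_r=\{i\in\mathbb Z^d:\|i\|\le r\}$. For a configuration $x\in A^{\mathbb Z^d}$, write $x(\Gamma)$ for its restriction to $\Gamma$ and $\tau_ix$ for its shift $j\mapsto x(i+j)$. Setting the value at $v$ to $b$ gives $x^{v\to b}$.

A random field $X$ with distribution $Q$ is a *Markov random field* if the conditional distribution of each $X(i)$ given all other values is $Q(\cdot\,|\tau_iX)$, where $Q(a|x)$ is positive and depends on $x$ only through finitely many sites other than $0$. The set of sites on which it does depend is the *basic neighborhood* $\Gamma_0$. Its radius is $r(\Gamma_0)=\max_{v\in\Gamma_0}\|v\|$, and $q_{\min}=\min_{a,x}Q(a|x)$.

The sample is $X(\Lambda_n)$, where $N=|\Lambda_n|\to\infty$. Put
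$$\rho=(\log_{|A|}N)^{1/d},\qquad \bar\Lambda_n=\{i:\ i+\Delta_\rho\subseteq\Lambda_n\}.$$
We assume throughout that $|\bar\Lambda_n|/N\to1$. The sample average of a function $f$ is
$$\langle f\rangle=\frac1{|\bar\Lambda_n|}\sum_{i\in\bar\Lambda_n}f(\tau_iX).$$

A neighbor that acts only on patterns absent from the sample is trivially undetectable. We exclude this by measuring its effect on the sample itself.

**Definition 1.** *The* influence *of a site $v$ at a configuration $x$ is*
$$I_v(x)=\max_{a,b\in A}\big|Q(a|x^{v\to b})-Q(a|x)\big|,$$
*and its* average influence *is $\langle I_v\rangle$.*

Thus $v\in\Gamma_0$ if and only if $I_v$ is not identically zero. The main result is the following.

**Theorem 1.** *Let $d\ge2$ and $k\ge1$. Let $r\le R$ be integers depending on $n$, with $r\sim\alpha\rho$ and $R\sim\sigma r$, where*
$$1\le\sigma<4/3,\qquad \alpha^d(2-\sigma)^{d-1}>1 .$$
*In particular, one may take $R=r$ and any $\alpha>1$. Put*
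$$\Gamma^{(0)}=\Delta_r\setminus\{0\},\qquad \Gamma^{(\omega)}=\Gamma^{(0)}\cup\{\pm(R+\omega)e_1\},\quad 1\le\omega\le k.$$
*There are $c,C>0$ and $n_0$ such that for all $n\ge n_0$ and $0<\eta\le1$ there exist Markov random fields $Q_{\omega,\pi}$, indexed by $0\le\omega\le k$ and by $\pi$ in a finite set, with the following properties.*

(i) *$Q_{\omega,\pi}$ has basic neighborhood $\Gamma^{(\omega)}$. It is stationary and is the only Gibbs distribution with its specification. Regions more than $4r$ apart are independent.*

(ii) *All its one-point conditional probabilities lie between $(1-\eta)/|A|$ and $(1+\eta)/|A|$.*

(iii) *With $Q_{\omega,\pi}$-probability at least $1-N^{-1/2}$, every $v\in\Gamma^{(\omega)}$ satisfies $\langle I_v\rangle\ge c\,\eta^C\log^{-3}N$.*

(iv) *If $\pi$ is chosen uniformly at random, the $k+1$ resulting distributions of $X(\Lambda_n)$ are pairwise within $N^{-c}$ in total variation.*

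For the converse we fit a potential on a cube. Fix $0<\varepsilon<1$, and let $D$ be the largest integer with $|A|^{(D+1)^d}\le N^{1-\varepsilon}$, so that $D\sim(1-\varepsilon)^{1/d}\rho$. Let $\Xi=\{0,\dots,D\}^d$, and let $\Theta$ be the set of functions $\theta:A^\Xi\to[-\log^3N,\log^3N]$. Define probabilities on $A$ and a loss by
$$q_\theta(a|x)\propto\exp\sum_{j\in-\Xi}\theta\big((\tau_jx^{0\to a})(\Xi)\big),\qquad \ell_\theta(x)=-\log q_\theta(x(0)|x).$$
Put $M=\lceil N^{1-\varepsilon/2}\rceil$, $\kappa=(|A|^{|\Xi|}/M)^{1/2}$ and $\delta=N^{-\varepsilon/25}$.

**Definition 2.** *Draw $i_1,\dots,i_{2M}$ independently and uniformly from $\bar\Lambda_n$. The estimator $\widehat\Gamma$ is computed as follows.*

(i) *Let $\theta_1=0$, and let $\theta_{s+1}$ be the Euclidean projection onto $\Theta$ of $\theta_s-\kappa\nabla_\theta\ell_{\theta_s}(\tau_{i_s}X)$. Let $\hat\theta$ be the average of $\theta_1,\dots,\theta_M$.*

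(ii) *Define $\hat I_v$ as in Definition 1, with $q_{\hat\theta}$ in place of $Q$.*

(iii) *Let $\widehat\Gamma$ consist of those $v\in\Delta_D$ for which $M^{-1}\sum_{s=M+1}^{2M}\hat I_v(\tau_{i_s}X)\ge\delta/2$.*

**Theorem 2.** *Let $d\ge1$. There is $n_0$ such that for all $n\ge n_0$ and all Markov random fields with $r(\Gamma_0)\le D$ and $q_{\min}\ge\delta$,*
$$\Pr\Big\{\{v:\langle I_v\rangle\ge\delta\}\subseteq\widehat\Gamma\subseteq\Gamma_0\Big\}\ge1-\exp(-N^{1-\varepsilon}).$$
*The estimator uses $N^{1-\varepsilon/2+o(1)}$ operations, where a real arithmetic operation, an exponential, and drawing or reading a site each count as one.*

Let $\mathcal M_n(r_n,q_n,\delta_n)$ be the class of Markov random fields with $r(\Gamma_0)\le r_n$, $q_{\min}\ge q_n$ and
$$\Pr\{\langle I_v\rangle\ge\delta_n\text{ for all }v\in\Gamma_0\}\ge1-N^{-1/2}.$$

**Corollary 1.** *Let $d\ge2$. Suppose that $q_n,\delta_n\ge N^{-o(1)}$, $\limsup q_n<1/|A|$ and $\delta_n=o(\log^{-3}N)$. Then*
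$$\inf_{\widetilde\Gamma}\ \sup_{Q\in\mathcal M_n(r_n,q_n,\delta_n)}\Pr\{\widetilde\Gamma\ne\Gamma_0\}\longrightarrow\begin{cases}0&\text{if }\limsup r_n/\rho<1,\\ 1&\text{if }\liminf r_n/\rho>1,\end{cases}$$
*where the infimum is over all, possibly randomized, estimators based on $X(\Lambda_n)$. The same holds for estimating only the radius $r(\Gamma_0)$.*

*Proof.* In the first case apply Theorem 2 with $(1-\varepsilon)^{1/d}>\limsup r_n/\rho$.

In the second case apply Theorem 1 with $1<\alpha<\liminf r_n/\rho$, with $R=r=\lfloor\alpha\rho\rfloor$, and with a small fixed $\eta$. For large $n$ all the fields belong to the class. The $k+1$ neighborhoods have different radii. By (iv), the probability of finding the radius, averaged over $\omega$ and $\pi$, is at most $1/(k+1)+N^{-c}$. Since $k$ is arbitrary, the claim follows. □

*Remark 1.* The OLR estimator [16] uses a radius $D_{\rm OLR}$ such that all patterns on $\Delta_{D_{\rm OLR}}$ occur in the sample, and it returns a subset of $\Delta_{D_{\rm OLR}/2}$. It can therefore return radius $r$ only if $N\ge|A|^{(4r+1)^d}$. The critical sample size in Corollary 1 is $|A|^{(1+o(1))r^d}$.

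*Remark 2.* By (ii), the Dobrushin coefficients of the fields in Theorem 1 sum to at most $\eta|\Gamma_0|=O(\eta\log N)$. For $\eta=\log^{-2}N$ this tends to zero, while the average influences remain above a fixed power of $1/\log N$. Also, every $\alpha>1$ admits some $\sigma>1$. Hence above the threshold the radius cannot even be estimated with vanishing relative error.

*Remark 3.* The fields in Theorem 1 depend on $n$, so there is no conflict with consistency for a fixed field. Theorem 1 does not cover $d=1$, or classes in which the average influences stay bounded away from zero.

Theorem 1 is proved in Sections 3–5 and Theorem 2 in Section 6.

## 3. Kernels with Equal Coincidence Probabilities

Fix integers $T\ge2$ and $m\ge1$. A *chain kernel* on a finite set $U$ assigns to each pair of signs $\xi,\zeta\in\{-1,1\}$ a probability distribution on $U^T$ of the form
$$\log K(u|\xi,\zeta)=\sum_{t=1}^{T-1}\phi_t(u_t,u_{t+1})+\xi\sum_{t=1}^Tf_t(u_t)+\zeta\sum_{t=1}^Tf'_t(u_t)+J\xi\zeta. \tag{1}$$
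The number $J=J(K)$ is determined by $K$ and is called its *coupling*.

A *diagram* $G$ consists of vertices $1,\dots,\nu$ with $\nu\le m$, a pair of signs $(\xi_s,\zeta_s)$ at each vertex $s$, and edge sets $E_1,\dots,E_T$, *at least one of which is empty*. There are finitely many diagrams. For independent $u^s\sim K(\cdot\,|\xi_s,\zeta_s)$, put
$$\mu_G(K)=\Pr\big\{u^s_t=u^{s'}_t\text{ for all }t\text{ and all }\{s,s'\}\in E_t\big\}.$$
The product of chain kernels on $U$ and $U'$ is a chain kernel on $U\times U'$. Both $J$ and $\log\mu_G$ are additive under products.

**Proposition 1.** *There are an integer $l_0$ and constants $c,C>0$, depending only on $T$, $m$ and $|A|$, such that for each $0<\beta\le1$ there exist chain kernels $K^0,K^1$ on $U=A^{l_0}$ with*

(a) $J(K^0)=0$ *and* $J(K^1)\ge c\beta^C$;

(b) $\mu_G(K^0)=\mu_G(K^1)$ *for every diagram* $G$;

(c) $\big|\log\big(|U|^TK^i(u|\xi,\zeta)\big)\big|\le\beta$ *for $i=0,1$ and all $u,\xi,\zeta$.*

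*Proof.* We first work on the set $A^2$. Let $\theta=(\phi_t,f_t,f'_t)_t$ range over all real values. Exponentiate the first three sums in (1) and divide by the normalizing constant $Z_\theta(\xi,\zeta)$. Since $\log Z_\theta$ is a linear combination of $1,\xi,\zeta,\xi\zeta$, this gives a chain kernel $K_\theta$, with
$$J(K_\theta)=-\tfrac14\sum_{\xi,\zeta}\xi\zeta\log Z_\theta(\xi,\zeta).$$
The map $F(\theta)=\big((\log\mu_G(K_\theta))_G,\ J(K_\theta)\big)$ is real analytic. Let $\mathcal E$ be the linear span of its directional derivatives at all points. Every increment of $F$ lies in $\mathcal E$.

*Step 1: the vector $\mathbf e=(0,\dots,0,1)$ belongs to $\mathcal E$.* Otherwise some linear functional vanishes on $\mathcal E$ and equals $1$ at $\mathbf e$. Then there are constants $c_G$ such that
$$J(K_\theta)+\sum_Gc_G\log\mu_G(K_\theta)\quad\text{does not depend on }\theta. \tag{2}$$
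Name four elements of $A^2$ as $\triangleleft,+,-,\triangleright$. Consider the $2T$ words
$$\triangleleft^{\,t-1}\ \pm\ \triangleright^{\,T-t},\qquad1\le t\le T.$$
Let $\phi_t=0$ on the pairs that occur in positions $t,t+1$ of these words, and $\phi_t=-y$ on all other pairs. For $y>0$, these are the only words with $\sum_t\phi_t=0$. Let $f_t=f'_t$ equal $z$ at $+$, equal $-z$ at $-$, and vanish elsewhere.

As $y\to\infty$ we have $Z_\theta(\xi,\zeta)\to2T\cosh(z(\xi+\zeta))$, and hence
$$J(K_\theta)\to-\tfrac12\log\cosh2z.$$
The limiting kernel is supported on the $2T$ words, and the position of the sign is uniform for every $(\xi,\zeta)$. Given a diagram, choose $t$ with $E_t=\emptyset$. If all $\nu$ words have their sign in position $t$, then all the required equalities hold. So every $\mu_G(K_\theta)$ has a limit in $[T^{-m},1]$, whatever $z$ is. Letting $z\to\infty$ contradicts (2).

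*Step 2: moving in the direction $\mathbf e$.* Choose points $\theta_l$ and directions $v_l$, $1\le l\le\dim\mathcal E$, such that the vectors $\partial_{v_l}F(\theta_l)$ form a basis of $\mathcal E$. For real $\lambda$, define a map $\mathbb R^{\dim\mathcal E}\to\mathcal E$ by
$$\Psi_\lambda(s)=\sum_l\big[F(\lambda\theta_l+s_lv_l)-F(\lambda\theta_l)\big],$$
and let $B_\lambda$ be its derivative at $s=0$. The determinant of $B_\lambda$ is analytic in $\lambda$ and nonzero at $\lambda=1$, so it vanishes to at most finite order at $0$. Hence there is $C_0\ge1$ with $\|B_\lambda^{-1}\|\le\lambda^{-C_0}$ for all small $\lambda>0$.

The second derivatives of $\Psi_\lambda$ are bounded for $|\lambda|,|s|\le1$. So for small $\lambda>0$ the map
$$s\mapsto s-B_\lambda^{-1}\big(\Psi_\lambda(s)-\tfrac12\lambda^{2C_0+1}\mathbf e\big)$$
is $\frac12$-Lipschitz on the ball $|s|\le\lambda^{C_0+1}$. It moves the center by at most half the radius, and therefore has a fixed point $s$ in the ball. At this point $\Psi_\lambda(s)=\frac12\lambda^{2C_0+1}\mathbf e$.

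*Step 3: the kernels.* Write $\bar K(u|\xi,\zeta)=K(u|\xi,-\zeta)$, so that $J(\bar K)=-J(K)$. With $l_0=4\dim\mathcal E$, put
$$K^0=\bigotimes_l\big(K_{\lambda\theta_l}\otimes\bar K_{\lambda\theta_l}\big),\qquad K^1=\bigotimes_l\big(K_{\lambda\theta_l+s_lv_l}\otimes\bar K_{\lambda\theta_l}\big).$$
Additivity gives (b), as well as $J(K^0)=0$ and $J(K^1)=\frac12\lambda^{2C_0+1}$. All parameters are $O(\lambda)$. Taking $\lambda$ to be a sufficiently small constant times $\beta$ gives (a) and (c). □

## 4. Construction of the Fields

We use the notation of Theorem 1, and $n$ is assumed large. Constants do not depend on $n$, $\eta$, $\omega$ or $\pi$.

### 4.1 Windows and slots

Choose $T\ge2$ and $0<\gamma\le1$ with
$$\frac T{T+2}\,\alpha^d(2-\sigma)^{d-1}>1+\gamma.$$
Put $m=\lceil2/\gamma\rceil$, take $l_0$ from Proposition 1, and let $L=kTl_0+1$. Let $h$ be the least integer with $|A|^h\ge2|\Delta_{4r}|$. Then $h$ is of order $\log r$, and in particular $h>L$. Put
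$$g=\lfloor r/(T+2)\rfloor,\qquad w=r-\lceil R/2\rceil-k-2h.$$
Since $\sigma<4/3$, we have $R/4+3h<r/3<w$. Define slices, windows and a core by
$$S_j=\{i:\ jg\le i_2<(j+1)g,\ \ |i_l|\le w\text{ for }l\ne2\},$$
$$W_t=S_{t-T-1}\cup\dots\cup S_{t-1}\quad(1\le t\le T),\qquad \Omega=S_{-1}\cup S_0.$$
Every window contains $\Omega$, and $W=\bigcup_tW_t$ lies in $\Delta_r$. By the choice of $T$,
$$|A|^{T|S_0|}\ge N^{1+\gamma}. \tag{3}$$
We also use the cube $\Sigma=\{-\lfloor r/2\rfloor,\dots,\lceil r/2\rceil\}^d\supseteq\Omega$ and the *endpoints*
$$o_0=-\lfloor R/2\rfloor e_1,\qquad o_j=o_0+(R+j)e_1\quad(1\le j\le k).$$

The hidden variables will be stored at places singled out by markers, a standard device of symbolic dynamics. A *row* is a lattice line parallel to $e_1$. A *run* of $x$ is a set of $h$ consecutive sites in a row, all with value $0$.

- A site $p$ is *marked* if $x(p)=x(p+(L+1)e_1)=1$, the $h$ sites preceding $p$ form a run, and the $h$ sites following $p+(L+1)e_1$ form a run. These $2h+2$ sites are its *frame*. Its *slot* is $\{p+e_1,\dots,p+Le_1\}$.
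- A marked site $p$ is *active* if $p+\Omega$ contains exactly three runs: the two in its frame, and the $h$ sites following $p+\lfloor R/4\rfloor e_1$.
- An active site $p$ is *clean* if $p+\Sigma$ contains no further run.

Let $\bar x$ be obtained from $x$ by writing $0$ throughout every slot. The value $\bar x(i)$ is determined by the values of $x$ within distance $2h$ of $i$ in its row.

**Lemma 1.** *The following hold for every configuration.*

(a) *Changing values inside slots does not change the runs, the marked, active or clean sites, or $\bar x$.*

(b) *Distinct active sites are at least $g/2$ apart.*

(c) *If $p$ is active, no site $p+o_j$ lies in the slot of an active site.*

(d) *If $p$ is clean, no other slot meets $p+\Sigma$.*

*Proof.* (a) A slot is shorter than a run and is bordered by ones, so it meets no run. Suppose that $p$ and $p+je_1$ are marked, with $j>0$. If $j\le h+L+1$, one of the two ones in the second frame falls in the right run of the first. Hence $j>h+L+1$, and so no frame meets a slot. Marked sites therefore stay marked after the change. The same two facts, applied to the new configuration, show that no run or marked site has been created. The other assertions follow.

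(b) If $p,p'$ are active and $\|p-p'\|<g/2$, both frame runs of $p'$ lie in $p+\Omega$. Among the three runs there, only the frame runs of $p$ have the required spacing. Hence $p'=p$.

(c) Otherwise two active sites lie in one row at distance $R/2+O(1)$. The third run of the left one then lies $R/4+O(h)$ to the left of the right one, and within its core. This contradicts the activity of the right one.

(d) If a slot meets $p+\Sigma$, one of its frame runs lies in $p+\Sigma$, and so is one of the three runs of $p$. These are at distance of order $r$ from the complement of $p+\Sigma$. Hence the other frame run lies in $p+\Sigma$ too, and we conclude as in (b). □

### 4.2 The fields

By Lemma 1(b), a translate of $\Delta_r$ contains at most $C_1$ active sites, for a constant $C_1\ge1$. Put $\beta=\eta/(8C_1)$. Take $K^0,K^1$ from Proposition 1, applied with $\beta/(4k)$ in place of $\beta$. Given $\omega$, let $K_j=K^1$ if $j=\omega$, and $K_j=K^0$ for the other $j\in\{1,\dots,k\}$.

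Divide each slot into $kT$ *registers* of $l_0$ sites, indexed by $(j,t)$, and one *check site*. For any site $p$ put
$$\operatorname{key}_t(p)=(\tau_p\bar x)(W_t),\qquad \xi_j(p)=\begin{cases}1&\text{if }x(p+o_j)=1,\\-1&\text{otherwise.}\end{cases}$$
The index $\pi$ is an arbitrary collection of permutations $\pi_{j,t,y}$ of $U$, one for each $j\le k$, $t\le T$ and $y\in A^{W_t}$.

Start with an i.i.d. uniform field $Y$. Independently for each active site $p$ of $Y$, *refill* its slot as follows.

1. For $j=1,\dots,k$, independently draw $u^j(p)\sim K_j(\cdot\,|\xi_0(p),\xi_j(p))$.
2. Write $\pi_{j,t,\operatorname{key}_t(p)}(u^j_t(p))$ in register $(j,t)$.
3. If $p$ is not clean, draw the value of the check site uniformly. If $p$ is clean, draw it with probability proportional to $e^{\beta\chi_p}$. Here $\chi_p$ is the indicator that the resulting values on $p+\Sigma$ sum to $0$ in $A$.

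Call the resulting field $X$ and its distribution $Q_{\omega,\pi}$. The only purpose of the third step is to make every site of $\Gamma^{(0)}$ influential.

The field is stationary. The value $X(i)$ depends only on $Y$ and the refilling randomness within distance $2r$ of $i$. So regions more than $4r$ apart are independent.

For active $p$, let $\psi_p(x)$ be the density of the refilling distribution with respect to the uniform distribution on the slot. For other $p$ let $\psi_p(x)=1$. With $u^j(p)$ read from the registers through the inverse permutations,
$$\log\psi_p=\mathbf 1\{p\text{ active}\}\sum_{j=1}^k\log\Big(|U|^TK_j\big(u^j(p)\,|\,\xi_0(p),\xi_j(p)\big)\Big)+\mathbf 1\{p\text{ clean}\}\Big(\beta\chi_p-\log\frac{e^\beta+|A|-1}{|A|}\Big). \tag{4}$$
The two terms are bounded in absolute value by $\beta/4$ and $\beta$, respectively. The function $\psi_p$ depends only on $x(p+\Delta_r)$. By Lemma 1, it is unaffected by changes in the slots of active sites other than $p$.

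### 4.3 Proof of Theorem 1(i)–(iii)

*The Gibbs property and uniqueness.* Fix a box $B$ and a configuration outside it. Consider the distribution on $A^B$ proportional to $\prod_p\psi_p$, where $p$ runs over the sites within distance $r$ of $B$. Let $\psi_\partial$ be the product of those factors for which $\{p+e_1,\dots,p+Le_1\}\not\subseteq B$.

Call two configurations equivalent if they differ only in slots of active sites, with these slots contained in $B$. By Lemma 1(a) this is an equivalence relation. On each class $\psi_\partial$ is constant, and the product of the remaining factors is the density of independent refilling. So the distribution can be sampled by drawing a configuration with probability proportional to $\psi_\partial$ and then refilling.

Before the refilling, the sites farther than $2r$ from the complement of $B$ are i.i.d. uniform, because $\psi_\partial$ does not involve them. After it, the sites farther than $4r$ from the complement therefore have the same distribution as under $Q_{\omega,\pi}$. Thus the finite-volume Gibbs distributions converge to $Q_{\omega,\pi}$ for all boundary conditions. Hence $Q=Q_{\omega,\pi}$ is the unique Gibbs distribution with
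$$Q(a|x)\propto\prod_{p\in\Delta_r}\psi_p(x^{0\to a}).$$
At most $C_1$ factors differ from $1$, so $|A|\,Q(a|x)$ lies between $e^{-4C_1\beta}=e^{-\eta/2}$ and $e^{\eta/2}$. This proves (ii), and also gives $Q(a|x)\ge1/(2|A|)$.

*The inclusion $\Gamma_0\subseteq\Gamma^{(\omega)}$.* Let $W_t^+$ be $W_t$ extended by $2h$ in the directions $\pm e_1$. The values on $p+W_t^+$ determine whether $p$ is active, and they determine $\operatorname{key}_t(p)$ and $u_t^j(p)$. Each of the sets
$$W_t^+\cup W_{t+1}^+,\qquad W_t^+\cup\{o_j\},\qquad\Sigma$$
has diameter at most $r$. This follows from $(T+2)g\le r$, $\ 2(w+2h)\le r$ and $w+2h+\|o_j\|\le r$.

Now substitute (1) in (4). Since $J(K^0)=0$, every term depends only on a translate of one of these sets, except, when $\omega\ge1$, the term
$$J(K^1)\,\mathbf 1\{p\text{ active}\}\,\xi_0(p)\,\xi_\omega(p). \tag{5}$$
This term depends on $p+(\Omega\cup\{o_0,o_\omega\})$. The only pair in that set at distance greater than $r$ is the pair of endpoints. The inclusion follows.

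*The influences.* Let $v\in\Gamma^{(\omega)}$, and choose a site $p$ as follows. If $\|v\|>r$, choose it so that $\{0,v\}=\{p+o_0,p+o_\omega\}$. If $\|v\|\le r$, choose it so that $0$ and $v$ lie in $p+\Sigma$ and neither has second coordinate $p_2$. This is possible: either there are at least three admissible values of $p_2$, or $|v_2|\ge r-1$ and both sites are near faces of the cube.

Let $\mathcal A_v$ be the event that

- the three segments in the definition of activity of $p$ are runs;
- the value is $1$ at the six sites bordering these segments, and at $0,\ \pm e_1,\ v,\ v\pm e_1$;
- there is no other run in $p+\Delta_{4r}$.

On this event the only slot meeting $p+\Delta_{3r}$ is that of $p$, and it contains no prescribed site. So, by Lemma 1(a), the event holds for $X$ exactly when it holds for $Y$. Any other segment of length $h$ either contains a prescribed $1$ or contains no prescribed site. A union bound and the choice of $h$ give
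$$\Pr(\mathcal A_v)\ge\tfrac12|A|^{-3h-12}\ge c'\log^{-3}N \tag{6}$$
for a constant $c'>0$.

Let $x\in\mathcal A_v$. Changing the values at $0$ and $v$ neither creates nor destroys a run. So $p$ stays clean and is the only marked site in $\Delta_r$. For all $a,a',b,b'\in A$, the quantity
$$\log\frac{Q(a|x^{v\to b})\,Q(a'|x^{v\to b'})}{Q(a'|x^{v\to b})\,Q(a|x^{v\to b'})} \tag{7}$$
therefore equals the corresponding second difference of $\log\psi_p$.

If $\|v\|\le r$, choose $a,b$ so that $\chi_p=1$, and let $a'=a+1$, $b'=b-1$. The second term of (4) contributes $2\beta$ to (7), and the first contributes at most $\beta$ in absolute value. So (7) is at least $\beta$. If $\|v\|>r$, take $a=b=1$ and $a'=b'=0$. Only (5) contributes, and (7) equals $4J(K^1)$.

All conditional probabilities are at least $1/(2|A|)$, so (7) is at most $8|A|\,I_v(x)$. Hence
$$I_v\ge\frac{\min\{\beta,4J(K^1)\}}{8|A|}\ge c''\eta^C\quad\text{on }\mathcal A_v,$$
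with constants $c'',C>0$. In particular $v\in\Gamma_0$, which completes the proof of (i).

Each event $\{\tau_iY\in\mathcal A_v\}$ is independent of all but $O(r^d)$ of the others. So $\langle\mathbf 1_{\mathcal A_v}\rangle$ has variance $O(N^{-1}\log N)$. By (6) and Chebyshev's inequality, it is at least half its mean for all $v\in\Gamma^{(\omega)}$, except with probability $O(N^{-1}\log^8N)$. This proves (iii). □

## 5. Indistinguishability

Let $V$ be the set of sites $p$ for which $\{p+e_1,\dots,p+Le_1\}$ meets $\Lambda_n$. Then $|V|\le LN$. Join distinct $p,p'\in V$ by an edge of *color* $t$ if $\operatorname{key}_t(p)=\operatorname{key}_t(p')$ in $Y$. A pair may be joined in several colors.

**Lemma 2.** *With probability at least $1-N^{-\gamma+o(1)}$, every connected component of this graph has at most $m$ vertices and misses at least one color.*

*Proof.* Write $\operatorname{rk}$ for the rank of an edge set, that is, the size of a maximal forest in it.

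Let $B$ be a union of at most $m+1$ translates of $W$. Marked sites in a row are more than $h$ apart, and $h\to\infty$. So $Y$ and $\bar Y$ always differ at only $o(r^d)$ sites of $B$. Each value of $\bar Y(B)$ therefore arises from at most $e^{o(r^d)}=N^{o(1)}$ values of $Y(B)$. For a graph $\mathcal F$ on $B$, exactly $|A|^{|B|-\operatorname{rk}\mathcal F}$ patterns are constant along its edges. Thus, uniformly in $B$ and $\mathcal F$,
$$\Pr\{\bar Y(i)=\bar Y(i')\text{ for all edges }\{i,i'\}\text{ of }\mathcal F\}\le|A|^{-\operatorname{rk}\mathcal F}N^{o(1)}. \tag{8}$$
An edge of color $t$ between $p$ and $p'$ imposes the $(T+1)|S_0|$ equalities $\bar Y(p+i)=\bar Y(p'+i)$, $i\in W_t$. Call $p,p'$ *near* if $\|p-p'\|\le2r$, and *far* otherwise. For far sites, $p+W$ and $p'+W$ are disjoint.

*Step 1: near sites are not joined by short paths.* Consider a colored path of distinct vertices $p_0,\dots,p_\nu$, $1\le\nu\le m$, in which $p_0,p_\nu$ are near and all other pairs are far. There are at most $N^{\nu+o(1)}$ possible such paths.

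The regions $(p_0+W)\cup(p_\nu+W)$ and $p_s+W$, $0<s<\nu$, are disjoint. Orient the equalities imposed by the $s$th edge as arrows $p_{s-1}+i\to p_s+i$. Each site has at most one incoming and one outgoing arrow, so any cycle is directed. A directed cycle would pass through the regions in cyclic order. Its total displacement would be a positive multiple of $p_\nu-p_0\ne0$, which is impossible.

So the equalities form a forest, of rank $\nu(T+1)|S_0|$. By (3) and (8), the probability that some such path is present is at most $N^{-\gamma+o(1)}$.

If no such path is present, every connected set of at most $m+1$ vertices is pairwise far. Indeed, a shortest path in the set joining two distinct near vertices would be of the excluded kind. It remains to consider pairwise far vertices. For these, equalities with different offsets $i\in W$ involve disjoint sites, so their ranks add.

*Step 2: components are small.* There are $O(N^{m+1})$ colored trees on $m+1$ pairwise far vertices. Each imposes equalities of rank $m(T+1)|S_0|$. The probability that one is present is at most $N^{m+1-m(1+\gamma)+o(1)}\le N^{-1+o(1)}$.

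*Step 3: a color is missing.* Consider a connected graph on $\nu\le m$ pairwise far vertices whose color classes $E_1,\dots,E_T$ are all nonempty. There are $O(N^\nu)$ possibilities. The slice $S_{t-T-1}$ lies in $W_1,\dots,W_t$, and the slice $S_{t-1}$ lies in $W_t,\dots,W_T$. So the imposed equalities have rank at least
$$|S_0|\sum_{t=1}^T\big[\operatorname{rk}(E_1\cup\dots\cup E_t)+\operatorname{rk}(E_t\cup\dots\cup E_T)\big].$$
By submodularity of the rank, each bracket is at least
$$\operatorname{rk}(E_1\cup\dots\cup E_T)+\operatorname{rk}E_t\ge(\nu-1)+1=\nu.$$
By (3) and (8), the probability that such a graph is present is at most $N^{\nu-\nu(1+\gamma)+o(1)}$. Summing over $\nu$ completes the proof. □

*Proof of Theorem 1(iv).* Let the permutations be independent, uniform, and independent of $Y$. Condition on a value of $Y$ for which the conclusion of Lemma 2 holds. This fixes the active sites, their keys and their signs. We show that the conditional distribution of $X(\Lambda_n)$ does not depend on $\omega$.

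For every $j$, and every edge $\{p,p'\}$ of color $t$ between active sites, record whether $u^j_t(p)=u^j_t(p')$. Call this record the *coincidence pattern*. Its parts belonging to different $j$ or to different components are independent.

Fix $j$ and a component. The probability that a prescribed subset of its equalities holds is $\mu_G(K_j)$ for some diagram $G$, because the component has at most $m$ vertices and misses a color. By Proposition 1(b), this probability does not depend on $\omega$. By inclusion–exclusion, neither does the distribution of the coincidence pattern.

Now condition also on all the $u^j_t(p)$. Registers with different triples $(j,t,\text{key})$ use independent uniform permutations. So the array of register contents at the active sites of $V$ is uniformly distributed among the arrays with the given coincidence pattern. Its distribution given $Y$ alone therefore does not depend on $\omega$.

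The check sites are drawn by a rule that involves neither $\omega$ nor $\pi$, and all other sites of $\Lambda_n$ keep their values from $Y$. This proves the claim. Since the distribution of $Y$ does not depend on $\omega$, the total variation distances are at most $N^{-\gamma+o(1)}$. □

## 6. Estimation Below the Threshold

In this section the field satisfies the assumptions of Theorem 2 and $n$ is large. All bounds are uniform over such fields.

**Lemma 3.** *There is $\theta^*\in\Theta$ with $q_{\theta^*}(a|x)=Q(a|x)$ for all $a$ and $x$.*

*Proof.* We use the Hammersley–Clifford theorem in its vacuum form ([1]; [8, Chapter 2]). It gives translation invariant functions $\Phi_S$ of $x(S)$, for finite nonempty $S$, such that
$$Q(a|x)\propto\exp\sum_{S\ni0}\Phi_S(x^{0\to a}),$$
and such that $\Phi_S(x)=0$ if $S$ has diameter greater than $r(\Gamma_0)$ or if $x$ vanishes somewhere on $S$.

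Let $\theta^*(x(\Xi))$ be the sum of $\Phi_S(x)$ over those $S\subseteq\Xi$ that meet each of the $d$ faces $\{i_l=0\}$. Every nonempty set of diameter at most $D$ has exactly one translate of this kind. So the exponent defining $q_{\theta^*}$ contains each such $\Phi_S$ with $0\in S$ exactly once, and its other terms do not depend on $a$. This gives $q_{\theta^*}=Q$.

It remains to bound $\theta^*$. Put $H_B(x)=\sum_{S\subseteq B}\Phi_S(x)$. Start from the zero configuration and insert the values of $x$ on $B$ one at a time. Each insertion changes $H_B$ by the logarithm of a ratio of two one-point conditional probabilities. Hence $|H_B|\le|B|\log(1/q_{\min})$. By inclusion–exclusion over the faces, $\theta^*$ is a signed sum of $2^d$ functions $H_B$ with $B\subseteq\Xi$. Thus $|\theta^*|=O(\log^2N)$. □

For $v\in\Delta_D$, let $P_vf(x)=\sum_bQ(b|\tau_vx)f(x^{v\to b})$. This is the conditional expectation of $f$ given the values at all sites other than $v$.

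**Lemma 4.** *If $f$ depends only on $x(\Delta_D)$ and $v\in\Delta_D$, then for every $\lambda>0$*
$$\Pr\{|\langle f-P_vf\rangle|\ge\lambda\}\le2|\Delta_D|\exp\Big(-\frac{|\bar\Lambda_n|\lambda^2}{2|\Delta_D|^2\|f\|_\infty^2}\Big).$$

*Proof.* Split $\bar\Lambda_n$ into its $|\Delta_D|$ residue classes modulo $2D+1$. Fix a class, and condition on all values except the $X(i+v)$ with $i$ in the class. These values are then independent, and each term $(f-P_vf)(\tau_iX)$ is a centered function of $X(i+v)$ alone. Apply Hoeffding's inequality to each class with deviation $\lambda|\bar\Lambda_n|/|\Delta_D|$, and add the bounds. □

*Proof of Theorem 2.* Put $\lambda=N^{-\varepsilon/5}$ and $f_\theta(x)=\max_a|q_\theta(a|x)-Q(a|x)|$. The gradient of $\ell_\theta(x)$ in $\theta$ has at most $|A||\Xi|$ nonzero coordinates, and their absolute values sum to at most $2|\Xi|$. So $\ell_\theta$ and $f_\theta$ are $O(\log N)$-Lipschitz in $\theta$ for the maximum norm. They are $O(\log^4N)$ on $\Theta$ and depend only on $x(\Delta_D)$.

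A grid of mesh $1/N$ in $\Theta$ has at most $\exp(N^{1-\varepsilon+o(1)})$ points. By Lemma 4 and a union bound, except with probability $\exp(-N^{1-2\varepsilon/5-o(1)})$,
$$|\langle f-P_vf\rangle|\le2\lambda\quad\text{for all }\theta\in\Theta,\ f\in\{\ell_\theta,f_\theta\},\ v\in\Delta_D. \tag{9}$$

Let $g_s$ be the gradient used in step $s$. The loss is convex in $\theta$, and projection onto $\Theta$ does not increase the distance to $\theta^*$. Therefore
$$(\ell_{\theta_s}-\ell_{\theta^*})(\tau_{i_s}X)\le g_s\cdot(\theta_s-\theta^*)\le\frac{\|\theta_s-\theta^*\|_2^2-\|\theta_{s+1}-\theta^*\|_2^2}{2\kappa}+\frac\kappa2\|g_s\|_2^2 .$$
The average of the right side over $s\le M$ is at most $O(\kappa\log^6N)=o(\lambda)$, since $\kappa\le N^{-\varepsilon/4}$. Given $X$ and $i_1,\dots,i_{s-1}$, the left side has mean $\langle\ell_{\theta_s}-\ell_{\theta^*}\rangle$. Azuma's inequality and convexity now give
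$$\langle\ell_{\hat\theta}-\ell_{\theta^*}\rangle\le2\lambda, \tag{10}$$
except with probability $\exp(-N^{1-9\varepsilon/10-o(1)})$.

Suppose that (9) and (10) hold. Then $\langle P_0(\ell_{\hat\theta}-\ell_{\theta^*})\rangle\le6\lambda$. The function averaged here is the Kullback–Leibler divergence of $Q(\cdot|x)$ from $q_{\hat\theta}(\cdot|x)$. The inequalities of Pinsker and Jensen give $\langle f_{\hat\theta}\rangle\le\sqrt{3\lambda}$. Moreover,
$$|\hat I_v(x)-I_v(x)|\le2\max_bf_{\hat\theta}(x^{v\to b})\le2q_{\min}^{-1}P_vf_{\hat\theta}(x).$$
Using (9) again, we obtain for all $v\in\Delta_D$
$$|\langle\hat I_v\rangle-\langle I_v\rangle|\le2\delta^{-1}\big(\sqrt{3\lambda}+2\lambda\big)=o(\delta).$$

Given $X$ and $\hat\theta$, Hoeffding's inequality shows that each average in Definition 2(iii) is within $\lambda$ of $\langle\hat I_v\rangle$, except with total probability $\exp(-N^{1-9\varepsilon/10-o(1)})$. Thus every $v$ with $\langle I_v\rangle\ge\delta$ is selected. No $v\notin\Gamma_0$ is selected, since $I_v=0$ for such $v$. The three exceptional probabilities sum to at most $\exp(-N^{1-\varepsilon})$.

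Finally, $\theta$ has at most $N^{1-\varepsilon}$ coordinates. Each gradient step changes $O(\log N)$ of them and takes $\log^{O(1)}N$ operations. The average $\hat\theta$ is maintained at the same cost by recording when each coordinate last changed. Evaluating all the $\hat I_v$ at one site also takes $\log^{O(1)}N$ operations. The total is $N^{1-\varepsilon/2+o(1)}$. □
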